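\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\Nt{\mathsf{N}}
\def\TV{d_{\rm TV}}
\def\HS{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}

\begin{document}

\title[Long lags from short block counts]{Estimation of long lags from the counts of short blocks, with application to the fractional Ornstein--Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Ornstein--Uhlenbeck process, parameter estimation, ergodic averages, transition counts, minimax rate, central limit theorem, random permutations.}

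\begin{abstract}
Let a real random sequence be rounded to a grid of mesh $1/K$, and suppose that only the counts of its $n$ overlapping blocks of length $q\ge2$ are kept. We determine how much these counts say about lags that do not fit in a block. Assume that the finite dimensional densities are uniformly smooth and rapidly decreasing, and that $n^\gamma\le K^{q-1}\le n^{1-\gamma}$ for some $\gamma>0$. Then the sample autocovariance at a fixed lag $j\ge q$ can be recovered with an error of order $(1+I_j)^{-1/2}$, where
\[
I_j=\max\big\{K^{2q-1-j},\ n(K^{q-1}/n)^{j-q+1}\big\}.
\]
This order is minimax in the nonparametric sense. Thus the lags up to $2q-2$ are visible throughout this range, and each further lag has a sharp threshold. As an application, take a fractional Ornstein--Uhlenbeck process observed at a fixed step, with parameters in a known compact set. All three parameters are consistently estimated from the pair counts alone, with $K=\lfloor n^\alpha\rfloor$ for some $\alpha<1$, although the ergodic limits of two-point averages depend on two covariances only.
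\end{abstract}

\maketitle

\section{Introduction}

Consider the Langevin equation driven by a fractional Brownian motion,
\begin{equation}\label{e.ou}
dX_t=-\theta X_t\,dt+\sigma\,dB^H_t,\qquad X_0=0,
\end{equation}
where $\theta,\sigma>0$ and $H\in(0,1)$ are unknown. The process is observed at the times $kh$, with $h>0$ fixed. An estimator of ergodic type uses the data through averages
\begin{equation}\label{e.avg}
\frac1n\sum_{k=1}^n g\big(X_{kh},\dots,X_{(k+q-1)h}\big)
\end{equation}
over blocks of some length $q$. Our subject is what such averages can reveal, for this model and for general random sequences.

We first recall how the length $q$ has been chosen so far.
\begin{itemize}
\item[1.] When $H$ and $\sigma$ are known, $q=1$ suffices for $\theta$ (Hu and Song \cite{HS}). Panloup, Tindel and Varvenne \cite{PTV} use $q=1$ for nonlinear drifts, assuming that the stationary marginal identifies the parameter.
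\item[2.] Haress and Hu \cite{HH} estimate $\theta$, $H$ and $\sigma$ together. They point out that for $q=2$ the limit of \eqref{e.avg} involves only the covariances at lags $0$ and $h$, whatever $g$ is. They conclude that pairs cannot give three parameters, and bring in the lag $2h$.
\item[3.] Haress and Richard \cite{HR} extend this to nonlinear equations. They lengthen the blocks and assume that the resulting stationary law identifies the parameters.
\end{itemize}
These works share a natural principle: averages over blocks of length $q$ inform us about the law of $q$ consecutive observations and nothing more. The principle is correct for the limits of the averages. We show that it fails for the averages themselves, and we find the rule that replaces it.

Unrounded overlapping blocks can simply be chained back together, so the question should be asked at a finite resolution. For a sequence $(X_k)$ and an integer $K\ge2$, put $Z_k=\lfloor KX_k\rfloor$ and
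\begin{equation}\label{e.table}
\Nt(z)=\#\{1\le k\le n:\ (Z_k,\dots,Z_{k+q-1})=z\},\qquad z\in\ZZ^q .
\end{equation}
Knowing $\Nt$ is the same as knowing \eqref{e.avg} for every $g$ that is constant on the cubes of the grid. For $q=2$ it is the usual matrix of transition counts. From $\Nt$ we try to recover
\begin{equation}\label{e.eta}
\eta_{j,n}=\frac1n\sum_{k=1}^{n+q-1-j}X_kX_{k+j},\qquad j\ge q .
\end{equation}
No block contains both factors of any of these products. Our main result is that the counts are nevertheless worth
\begin{equation}\label{e.I}
I_j=I_j(n)=\max\Big\{K^{2q-1-j},\ n\Big(\frac{K^{q-1}}{n}\Big)^{j-q+1}\Big\}
\end{equation}
observations of the lag $j$. Precisely, let $q\ge2$ and $n^\gamma\le K^{q-1}\le n^{1-\gamma}$ with $\gamma>0$. For every sequence that is smooth in the sense of Definition \ref{d.smooth}, an explicit function of $\Nt$ is within $O((1+I_j)^{-1/2})$ of $\eta_{j,n}$ (Theorem \ref{t.cov}). Neither stationarity nor mixing is needed. Conversely, take any ergodic stationary sequence with finite moments and an additive Gaussian white noise component, such as the sampled stationary solution of \eqref{e.ou}. No function of $\Nt$ has a better rate uniformly over a certain family of smooth stationary perturbations of it (Theorem \ref{t.lower}). In this setting there are two regimes.
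\begin{itemize}
\item[(a)] The lags $j\le2q-2$ are recovered however small $\gamma$ is. The same holds for all smooth averages over blocks of length $2q-1$.
\item[(b)] A lag $j\ge2q-1$ can be recovered uniformly if and only if $K^{q-1}\gg n^{(j-q)/(j-q+1)}$.
\end{itemize}
For instance, transition counts give the lag $2$ at rate $\sqrt K$, the lag $3$ when $K\gg n^{1/2}$, the lag $4$ when $K\gg n^{2/3}$, and so on.

For \eqref{e.ou}, with parameters in a known compact set, we deduce strongly consistent estimators of $(\theta,H,\sigma)$ from the pair counts at a sufficiently fine resolution. Under an invertibility assumption like that of \cite{HH}, any $\gamma>0$ will do, and there is a central limit theorem when $K$ is not too large (Theorem \ref{t.ou}). We also show that finitely many fixed polynomials $g(x,y)$ give the covariance at lag $2h$ to any prescribed accuracy (Proposition \ref{p.poly}). Our lower bound is nonparametric: we do not claim optimality inside the three parameter family.

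Several neighboring questions have been studied. Transition counts and the initial state are sufficient for a Markov chain, because sequences sharing them are equally likely (Whittle \cite{Wh}). The exact reconstruction of a random sequence from its block counts is treated in \cite{DFS,AMRW}. It requires repeated words of length $q-1$ to be rare, whereas in our range a typical word is repeated polynomially many times. The predecessors and successors of the visits to one cell form a broken sample in the sense of \cite{DG,BH}, and our estimator of the lag $2$ can be viewed as pooling about $K$ such samples. For the lower bound we control a likelihood ratio by permanents and then by a determinant, in the spirit of the work of Han and Niles-Weed \cite{HN} and Liang and Han \cite{LH} on permutation mixtures. We also use the idea that a few rounds of shuffling within groups hide a permutation \cite{Ch,Ha}, and the Fourier method of Diaconis and Shahshahani \cite{DS}. To our knowledge the rule \eqref{e.I} is new, even for $q=2$.

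Section \ref{s.pre} collects the tools. The estimators and their rates are in Section \ref{s.est}, their limit law is in Section \ref{s.clt}, and the lower bound is in Section \ref{s.low}. Section \ref{s.ou} returns to equation \eqref{e.ou}. The longer computations are deferred to Appendix \ref{A}, and the nondegeneracy of the covariances as functions of the parameters is checked in Appendix \ref{B}.

\section{Preliminaries}\label{s.pre}

Throughout, $q\ge2$ is fixed, and the constants $C,c$ depend on neither $n$ nor $K$. We write $\bar X_k=(Z_k+\frac12)/K$ for the rounded observation and $\TV$ for the total variation distance. A \emph{test function} is a $C^\infty$ function which has polynomial growth together with each of its derivatives.

\begin{definition}\label{d.smooth}
A sequence $(X_k)$ is \emph{smooth} if there are constants $C_{d,a}$, $d,a\ge1$, such that for all distinct $k_1,\dots,k_d$ the vector $(X_{k_1},\dots,X_{k_d})$ has a $C^\infty$ density $p$ with
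\[
|\partial^\alpha p(x)|\le C_{d,a}(1+|x|)^{-a},\qquad |\alpha|\le a .
\]
\end{definition}

The main example is
\begin{equation}\label{e.noise}
X_k=M_k+\varepsilon\xi_k,\qquad \varepsilon>0,\qquad \sup_k\EE|M_k|^a<\infty\ \text{ for all }a,
\end{equation}
where the $\xi_k$ are independent standard normal variables, independent of $M$. Its densities are Gaussian convolutions, so it is smooth. A centered Gaussian sequence with bounded variances has the form \eqref{e.noise}, in law, as soon as its covariance matrices are bounded below by $\varepsilon^2$ times the identity.

This applies to \eqref{e.ou}. The stationary solution is
\begin{equation}\label{e.Y}
Y_t=\sigma\theta\int_0^\infty e^{-\theta u}(B^H_t-B^H_{t-u})\,du,\qquad\text{and}\qquad X_t=Y_t-e^{-\theta t}Y_0 .
\end{equation}
By \cite{CKM}, its spectral density is a multiple of $|x|^{1-2H}/(\theta^2+x^2)$, and its covariance $r(t)=\EE(Y_0Y_t)$ satisfies
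\begin{equation}\label{e.decay}
|r(t)|\le C(1+|t|)^{2H-2}.
\end{equation}
The spectral density of $(Y_{kh})$ is obtained by periodization, and the frequencies in $[\pi/h,3\pi/h]$ alone bound it away from zero. Hence $(Y_{kh})$ has the form \eqref{e.noise}. Here $M$ is stationary Gaussian with a spectral density, so it is ergodic. By \eqref{e.Y} the lower bound on the covariance matrices passes to $(X_{kh})_{k\ge1}$, which is therefore smooth too.

Next we fix a high-pass filter. Let $\hat\kappa$ be a real, even, $2\pi$-periodic $C^\infty$ function that has mean one and vanishes near $0$. Its Fourier coefficients $\kappa(z)$, $z\in\ZZ$, are real, even and summable, and $\kappa(0)=1$. The following estimate is proved in Appendix \ref{A}.

\begin{lemma}\label{l.graph}
Let $X$ be smooth, let $G$ be a multigraph without loops on distinct times $k_1,\dots,k_d$, and let $\Phi$ be a test function. Put
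\[
E(G)=\EE\Big[\Phi(\bar X_{k_1},\dots,\bar X_{k_d})\prod_{\{u,v\}\in G}\kappa(Z_u-Z_v)\Big].
\]
\begin{itemize}
\item[(i)] If $G$ contains a forest with $f$ edges, then $|E(G)|\le CK^{-f}$.
\item[(ii)] If $G$ has a vertex of degree one, then $|E(G)|\le C_aK^{-a}$ for every $a$.
\end{itemize}
The constants do not depend on the positions of the times $k_i$.
\end{lemma}

In Section \ref{s.ou} we shall also use the Breuer--Major theorem in its vector form \cite{BM,Ar}.

\begin{prop}\label{p.BM}
Let $(\zeta_k)$ be a centered stationary Gaussian sequence whose correlations satisfy $\sum_k|\rho_k|^d<\infty$. Consider finitely many polynomials $g(\zeta_0,\zeta_1)$ lying in Wiener chaoses of order at least $d\ge1$. Then the sums $n^{-1/2}\sum_{k=1}^ng(\zeta_k,\zeta_{k+1})$ converge jointly in law to a centered normal vector, with covariances $\sum_{k\in\ZZ}\EE[g(\zeta_0,\zeta_1)\tilde g(\zeta_k,\zeta_{k+1})]$.
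\end{prop}

\section{Estimators built from the block counts}\label{s.est}

We glue the blocks together in all possible ways, and let the filter $\kappa$ cancel the wrong gluings.

Fix a shift $s\in\{1,\dots,q-1\}$ and a number of junctions $\ell\ge1$. Put $w=q-s$ and $L=q+\ell s$. A \emph{chain} is a tuple $\mathbf k=(k_0,\dots,k_\ell)$ of distinct elements of $\{1,\dots,n\}$. Its $a$-th block is the interval of times $[k_a,k_a+q-1]$. Its \emph{word} $x(\mathbf k)\in\RR^L$ consists of the $q$ rounded values of block $0$, followed by the last $s$ rounded values of each of the blocks $1,\dots,\ell$. For a test function $\phi$ on $\RR^L$ we define
\begin{equation}\label{e.est}
\hat A_n=\frac1n\sum_{\mathbf k}T(\mathbf k),\qquad
T(\mathbf k)=\phi(x(\mathbf k))\prod_{a=1}^{\ell}\prod_{u=0}^{w-1}\kappa\big(Z_{k_{a-1}+s+u}-Z_{k_a+u}\big).
\end{equation}
This is a symmetric function of the $n$ rounded blocks, so it depends on $\Nt$ only. For example, take $q=2$, $\ell=1$ and $\phi(x)=x_1x_3$, and write $\bar a=(a+\frac12)/K$. Then
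\begin{equation}\label{e.lag2}
\hat A_n=\frac1n\sum_{a,b,c,d}\bar a\,\Nt(a,b)\,\kappa(b-c)\,\Nt(c,d)\,\bar d-\frac1n\sum_{a,b}\bar a\,\bar b\,\kappa(b-a)\,\Nt(a,b).
\end{equation}

Call the junction $a$ \emph{true} if $k_a=k_{a-1}+s$, and \emph{false} otherwise. Since $\kappa(0)=1$, the chains with only true junctions contribute to $\hat A_n$ exactly
\[
A_n=\frac1n\sum_{k=1}^{n+q-L}\phi(\bar X_k,\dots,\bar X_{k+L-1}),
\]
which is the ergodic average over the long blocks.

\begin{theorem}\label{t.upper}
Let $X$ be smooth, and let $n^\gamma\le K^w\le n$ for some $\gamma>0$. Then for every even integer $p\ge2$,
\begin{equation}\label{e.upper}
\EE|\hat A_n-A_n|^p\le C\,\big[n\,(K^w/n)^{\ell}\big]^{-p/2}.
\end{equation}
The constant depends on $X$ only through the constants of Definition \ref{d.smooth}.
\end{theorem}

\begin{proof}
Put $\mu=n/K^w\ge1$ and $V=K^w\mu^{\ell+1}$. We have to bound the $p$-th moment of $n(\hat A_n-A_n)/\sqrt V$. For later use we allow $p$ to be any positive integer. The moment equals
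\begin{equation}\label{e.moment}
V^{-p/2}\sum\EE\big[T(\mathbf k^1)\cdots T(\mathbf k^p)\big],
\end{equation}
where each chain in the sum has a false junction. Every term has the form $E(G)$ of Lemma \ref{l.graph}. The vertices of $G$ are the times in the blocks. Each false junction supplies the $w$ edges $\{k_{a-1}+s+u,\,k_a+u\}$, none of which is a loop.

Since $K$ is at least a power of $n$, Lemma \ref{l.graph}(ii) shows that the terms with a vertex of degree one contribute $o(1)$ in total. From now on we assume that $G$ has no such vertex.

Divide the $p(\ell+1)$ blocks into \emph{clusters}, the classes of the equivalence relation generated by intersection in time. Divide the chains into \emph{components}, the classes generated by having blocks in a common cluster. The \emph{pattern} of a term records the clusters and the relative positions of the blocks within each cluster. The number of patterns is bounded, and each cluster can be placed in at most $n$ ways. By Lemma \ref{l.graph}(i), a pattern contributes to \eqref{e.moment} at most a constant times the product, over its components, of
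\begin{equation}\label{e.factor}
n^cK^{-f}V^{-p'/2}.
\end{equation}
Here $p'$ and $c$ are the numbers of chains and of clusters in the component, and $f$ is the size of a largest forest among its edges. We make three observations.

First, $f\ge w(c-1)$. Indeed, choose $c-1$ junctions that connect the clusters as a tree. They are false, and each gives $w$ disjoint edges between two clusters. If the clusters are added one at a time along the tree, every new vertex is attached by at most one edge, so no cycle is formed.

Second, $c\le p'(\ell+1)/2$. Suppose that the block $a$ of some chain were alone in its cluster. Then the junctions next to it would be false. Its first time, if $a\ge1$, or its last time, if $a=0$, would have degree one.

Third, if $p'=1$, then $c=1$ and $f\ge w$. The indices of a chain are distinct, so the earliest time of a cluster is some $k_a$ and lies in no other block. If $a\ge1$, the junction $a$ is false, since otherwise the block $a-1$ would start earlier in the same cluster. Then $k_a$ has degree one, which is excluded. Thus every cluster contains the block $0$, and $c=1$. Moreover, the $w$ edges of one false junction are translates of one another, so they form a forest.

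It follows that \eqref{e.factor} is at most
\begin{equation}\label{e.cases}
\begin{cases}
\mu V^{-1/2}\le K^{-w/2}&\text{if }p'=1,\\[2pt]
K^{w(1-p'/2)}\,\mu^{\,c-p'(\ell+1)/2}\le1&\text{if }p'\ge2.
\end{cases}
\end{equation}
Hence \eqref{e.moment} is bounded. Since $n^2/V=n(K^w/n)^\ell$, this proves \eqref{e.upper}.
\end{proof}

\begin{remark}\label{r.upper}
\begin{enumerate}
\item[(1)] With $\ell=1$ and $s=q-1$ we obtain the averages over blocks of length $2q-1$, at rate $\sqrt K$.
\item[(2)] If $n(K^w/n)^\ell$ is at least a positive power of $n$, then $\hat A_n-A_n\to0$ almost surely, by the Borel--Cantelli lemma.
\end{enumerate}
\end{remark}

Two choices of $(s,\ell)$ produce the two terms in \eqref{e.I}.

\begin{theorem}\label{t.cov}
Let $X$ be smooth, let $j\ge q$, and let $n^\gamma\le K^{q-1}\le n$ for some $\gamma>0$. There is a function $\hat\eta_{j,n}$ of $\Nt$, not depending on the law of $X$, such that
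\[
\EE|\hat\eta_{j,n}-\eta_{j,n}|^2\le \frac{C}{1+I_j}.
\]
\end{theorem}

\begin{proof}
If $I_j\le1$, take $\hat\eta_{j,n}=0$. Otherwise take \eqref{e.est} with $L=j+1$ and $\phi(x)=x_1x_L$. When the maximum in \eqref{e.I} is the first term, we have $j\le2q-2$, and we use $\ell=1$, $s=j+1-q$. When it is the second term, we use $s=1$, $\ell=j+1-q$. In both cases Theorem \ref{t.upper} gives $\EE|\hat A_n-A_n|^2\le C/I_j$.

It remains to remove the rounding. Write $\bar X_k-X_k=e(X_k)$, where $e$ is bounded, $1/K$-periodic and of mean zero. Then
\[
A_n-\eta_{j,n}=\frac1n\sum_k\big(e(X_k)\bar X_{k+j}+X_k\,e(X_{k+j})\big).
\]
Expand the square. If two summands involve disjoint times, each resulting product contains a variable that appears only through $e$. Repeated integration by parts in this variable shows that the expectation is $O(K^{-a})$ for every $a$. There are $O(n)$ other terms, and they are bounded. So $\EE|A_n-\eta_{j,n}|^2\le C/n\le C/I_j$.
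\end{proof}

\section{Central limit theorem}\label{s.clt}

We now find the limit law for one junction, which covers the lengths $L\le2q-1$. We need the following mixing condition, with no rate.
\begin{itemize}
\item[(M)] There is a density $p_L$ on $\RR^L$ with the following property. For every $d$, the vectors $(X_{k_i},\dots,X_{k_i+L-1})$, $1\le i\le d$, converge jointly in law to $d$ independent vectors with density $p_L$, when the $k_i$ and their mutual distances tend to infinity.
\end{itemize}
By \eqref{e.Y} and \eqref{e.decay}, the sequence $(X_{kh})$ satisfies (M) for all $H\in(0,1)$. We split a point of $\RR^L$ as $(u,y,v)\in\RR^s\times\RR^w\times\RR^s$.

\begin{theorem}\label{t.clt}
Let $X$ be smooth and satisfy {\rm(M)}. Let $\ell=1$, $K\ge n^\gamma$ for some $\gamma>0$, and $K^w/n\to0$. Then $K^{w/2}(\hat A_n-A_n)$ converges in law to $N(0,\tau^2)$, where
\begin{equation}\label{e.tau}
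\tau^2=\frac12\Big(\sum_z\kappa(z)^2\Big)^{w}\int\big[\phi(u,y,v')+\phi(u',y,v)\big]^2p_L(u,y,v)\,p_L(u',y,v'),
\end{equation}
the integral being taken over $u,u',y,v,v'$.
\end{theorem}

\begin{proof}
Here $V=n^2/K^w$, so the $p$-th moment is \eqref{e.moment}. Both $K$ and $\mu$ tend to infinity. By \eqref{e.cases}, a pattern survives only if each of its components has two chains and two clusters, with two blocks in each cluster.

Consider such a component, with chains $\mathbf k$ and $\mathbf k'$. It is connected, so each cluster contains one block of each chain. The edges of $\mathbf k$ join the intervals of length $w$ that start at $k_0+s$ and at $k_1$. In each cluster the intervals belonging to the two chains must coincide, for otherwise some time has degree one. Therefore either $\mathbf k'=\mathbf k$, or $(k_0'+s,k_1')=(k_1,k_0+s)$.

Let $(u,y,v)$ and $(u',y',v')$ be the values of $X$ on the stretches of length $L$ centered at these two intervals. Up to the rounding inside $\phi$, the sum of $T(\mathbf k)T(\mathbf k')$ over the two cases is
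\[
\phi(u,y,v')\big[\phi(u,y,v')+\phi(u',y',v)\big]\prod_{i=1}^w\kappa\big(\lfloor Ky_i\rfloor-\lfloor Ky_i'\rfloor\big)^2 .
\]
After multiplication by $K^w$, the last product is an approximate identity in $y'$, of mass $(\sum_z\kappa(z)^2)^w$.

In all but $o(n^p)$ placements, the $p$ clusters are far from each other and from the origin. By (M) their joint law then tends to a product. By the bounds of Definition \ref{d.smooth} and the Arzel\`a--Ascoli theorem, the densities converge uniformly with any polynomial weight. So each component contributes a factor which, after symmetrization, is \eqref{e.tau}. Summing over the pairings of the $p$ chains, we see that the moments converge to those of $N(0,\tau^2)$.
\end{proof}

\section{Optimality of the rates}\label{s.low}

We now show that no function of the counts improves on Theorem \ref{t.cov}.

\begin{theorem}\label{t.lower}
Let $X$ have the form \eqref{e.noise}, with $M$ stationary and ergodic. Fix $j\ge q$ and $\gamma\in(0,1)$. There are constants $t_0,c_0,c,C>0$ and stationary sequences $X^t$, $0\le t\le t_0$, not depending on $n$ or $K$, with the following properties.
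\begin{itemize}
\item[(i)] $X^0$ has the law of $X$. The $X^t$ are smooth with common constants, they have the same law of $j$ consecutive values, and $\EE(X_0^tX_j^t)=\EE(X_0X_j)+c_0t$.
\item[(ii)] Let $K\ge2$ and $K^{q-1}\le n^{1-\gamma}$. As $n\to\infty$, the counts $\Nt^t$ of $X^t$ satisfy
\[
\TV(\Nt^t,\Nt^0)\le Ct\sqrt{1+I_j}+o(1),
\]
uniformly in $t$ and $K$.
\item[(iii)] For any such $K=K_n$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\eta}\ \sup_{0\le t\le t_0}\PP_t\Big(|\hat\eta(\Nt)-\eta_{j,n}|\ge\frac{c}{\sqrt{1+I_j}}\Big)\ge\frac14,
\]
where $\PP_t$ is the law of $X^t$. The same holds with $\EE(X_0^tX_j^t)$ in place of $\eta_{j,n}$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(1)] Suppose also that $K^{q-1}\ge n^\gamma$. Then the minimax error has the exact order $(1+I_j)^{-1/2}$ on every class of sequences that are smooth with common constants and that contains the $X^t$. This gives the statements (a) and (b) of the introduction.
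\item[(2)] The theorem applies to $(Y_{kh})$ for all values of $\theta,H,\sigma$ and $h$.
\end{enumerate}
\end{remark}

The proof plants a correlation between the two ends of many short stretches, which we call cores. The counts might link the two ends of a core through its interior, or by going around through the rest of the sequence. Lemma \ref{l.core} measures the first route. To close the second, we place a buffer of independent values after each core, and Lemma \ref{l.buffer} shows that the buffers act as an almost perfect shuffle.

\begin{proof}
\emph{Step 1: the construction.} Put $L=j+1$. Let $B$ be the integer of Lemma \ref{l.buffer} for $\delta=\gamma/2$, and put $D=L+B(q-1)$. Choose $f,\chi\in C_c^\infty(0,1)$ with $|f|\le1$, $0\le\chi\le1$, $\int f=0$, $\int xf(x)\,dx\ne0$ and $\int\chi>0$. For $0\le t\le1$ define a probability density on $\RR^D$ by
\[
g_t(x)=\Big(\mathbf 1_{[0,1]^L}(x_1,\dots,x_L)+t\,f(x_1)\chi(x_2)\cdots\chi(x_{L-1})f(x_L)\Big)\prod_{i=L+1}^D\frac{\chi(x_i)}{\int\chi}.
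\]
The first $L$ coordinates are the \emph{core} and the others are the \emph{buffer}.

Choose $R$ with $\PP(\max_{1\le k\le D}|M_k|\le R)>0$. Toss an independent fair coin at each time. An interval of $D$ times is \emph{eligible} if $|M_k|\le R$ on it and its coins show one head followed by $D-1$ tails. Eligible intervals are disjoint. Given $M$ and the coins, the density of $X$ on an eligible interval is at least $bg_0$, for a constant $b\in(0,1)$. We may therefore generate $X$ on these intervals, independently, as follows. With probability $b$ we declare the interval a \emph{window} and draw its values from $g_0$. Otherwise we draw them from the residual density. The sequence $X^t$ is obtained by drawing the windows from $g_t$ instead.

This adds $b(g_t-g_0)$ to the conditional density on each eligible interval. The added function is smooth and compactly supported, so the $X^t$ are smooth with common constants. It integrates to zero in $x_1$ and also in $x_L$, and $j$ consecutive times cannot contain both ends of a core. Thus (i) holds, with
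\[
c_0=\nu c_1,\qquad c_1=\Big(\int xf(x)\,dx\Big)^2\Big(\int\chi\Big)^{L-2},
\]
where $\nu>0$ is the probability that a window starts at a given time.

\emph{Step 2: a larger observation.} Number the windows contained in $[1,n+q-1]$ from $1$ to $m$. By the ergodic theorem $m/n\to\nu$ in probability. Let $\mathcal F$ consist of the positions of these windows and of all the observations outside them. At most two further windows meet the sample, so the laws of $\mathcal F$ under $t$ and under $0$ are at distance at most $2t$. Given $\mathcal F$, the $m$ windows are independent with density $g_t$.

The integer parts $Z_k$ on the cores form an $m\times L$ array $z$. Let $\mathcal C$ consist of its first $q-1$ columns and, for $0\le a\le L-q$, of the multiset
\[
\{(z_{i,a+1},\dots,z_{i,a+q}):\ 1\le i\le m\}.
\]
Let $u_i$ be the word formed by the last $q-1$ entries of row $i$. Cut the rounded buffer of the window $i$ into words $W_i^1,\dots,W_i^B$ of length $q-1$. Let $\mathcal B$ consist of the multiset $\{(u_i,W_i^1)\}_i$, the multisets $\{(W_i^a,W_i^{a+1})\}_i$ for $a<B$, and the ordered column $W^B$.

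The counts $\Nt$ are a function of $(\mathcal F,\mathcal C,\mathcal B)$. Indeed, a block not contained in one of the $m$ windows meets them only in their first or last $q-1$ positions, and these entries are known together with their times. A block contained in the window $i$ lies within the core, or within $u_iW_i^1$, or within some $W_i^aW_i^{a+1}$.

\emph{Step 3: proof of {\rm(ii)}.} Condition on $\mathcal F$, with $m\ge\nu n/2$. For large $n$ we have $K^{q-1}\le m^{1-\gamma/2}$. The array $W$ is independent of $z$, and its entries are independent and identically distributed. Given $z$, Lemma \ref{l.buffer} allows us to permute the column $W^B$ in $\mathcal B$ uniformly at random, at a cost $o(1)$ in total variation.

After this is done, the law of $\mathcal B$ given $z$ depends only on the multiset $\{u_i\}$, since the rows of $W$ are exchangeable. This multiset is a function of $\mathcal C$, and the conditional law does not involve $t$. So, up to $o(1)$, adding $\mathcal B$ to $\mathcal C$ does not increase the distance between the two hypotheses.

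Lemma \ref{l.core}, applied to the cell averages of $f$ and $\chi$, bounds the distance for $\mathcal C$ by $Ct\sqrt{1+I_j(m)}$ when $t\le t_0$. Since $I_j(m)\le CI_j(n)$, we obtain
\begin{equation}\label{e.TV}
\TV\big((\mathcal F,\mathcal C,\mathcal B)^t,(\mathcal F,\mathcal C,\mathcal B)^0\big)\le Ct\sqrt{1+I_j}+o(1).
\end{equation}
This implies (ii).

\emph{Step 4: proof of {\rm(iii)}.} Take $t=c_2(1+I_j)^{-1/2}$, where $c_2\le t_0$ is so small that the right side of \eqref{e.TV} is at most $\frac14+o(1)$. The conditional mean of $\eta_{j,n}$ given $\mathcal F$ is $\omega+c_1tm/n$, where $\omega$ is a function of $\mathcal F$ that does not depend on $t$. Summands of $\eta_{j,n}$ more than $D+j$ apart are conditionally independent, so the expected conditional variance is $O(1/n)$. Also $t\sqrt n\to\infty$, because $I_j\le K^{q-1}$.

Hence $(\eta_{j,n}-\omega)/t$ tends in probability to $0$ under $\PP_0$ and to $c_0$ under $\PP_t$. Consider the test that chooses $t$ when $\hat\eta-\omega>c_0t/2$. By \eqref{e.TV}, its two error probabilities add up to at least $\frac34-o(1)$. Outside an event of probability $o(1)$, an error forces $|\hat\eta-\eta_{j,n}|\ge c_0t/4$. This proves the first claim. For the second, use the same test with $\EE(X_0X_j)$ in place of $\omega$.
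\end{proof}

\section{Estimators of \texorpdfstring{$\theta$, $H$ and $\sigma$}{theta, H and sigma} from two-point averages}\label{s.ou}

We return to \eqref{e.ou}, with $q=2$ and $h>0$ fixed. Before using the counts, we show that the lag $2h$ is already visible in finitely many two-point averages, taken for functions that do not depend on $n$.

Let $h_m$ be the orthonormal Hermite polynomials. Put
\[
\hat v=\frac1n\sum_{k=1}^nX_{kh}^2,\qquad \hat\zeta_k=\frac{X_{kh}}{\sqrt{\hat v}},\qquad \hat\rho=\frac1n\sum_{k=1}^n\hat\zeta_k\hat\zeta_{k+1},
\]
\[
\hat a_m=\frac1{\sqrt n}\sum_{k=1}^n(\hat\zeta_k-\hat\rho\,\hat\zeta_{k+1})\,h_m(\hat\zeta_{k+1}),\qquad
\hat b_m=\frac1{\sqrt n}\sum_{k=1}^nh_m(\hat\zeta_k)\,(\hat\zeta_{k+1}-\hat\rho\,\hat\zeta_k),
\]
and
\[
\hat r_{d,n}=\hat v\Big(\hat\rho^{\,2}+\frac1d\sum_{m=d+1}^{2d}\hat a_m\hat b_m\Big).
\]
This statistic uses the data only through the averages of $X_{kh}^aX_{(k+1)h}^b$ with $a+b\le2d+1$.

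\begin{prop}\label{p.poly}
Let $H\in(0,1)$. For every sufficiently large $d$, the difference $\hat r_{d,n}-r(2h)$ converges in law, as $n\to\infty$, to a variable with second moment at most $C/d$. The constant $C$ does not depend on $d$.
\end{prop}

\begin{proof}
By \eqref{e.Y}, replacing $X$ by $Y$ changes each polynomial average by $O_P(1/n)$, so we work with $Y$. Put $\zeta_k=Y_{kh}/\sqrt{r(0)}$, with correlations $\rho_k$. Choose an irrational $\beta\in(0,\frac12)$ such that $|\rho_k|\le C|k|^{-\beta}$. The average of a polynomial of $(\zeta_k,\zeta_{k+1})$ in the chaos of order $i$ is then $O_P(n^{-\min(i\beta,1)/2})$. We take $d$ with $d\beta>1$.

We first remove the hats. Let $\Sigma$ be the covariance matrix of $(Y_0,Y_h)$, and let $\hat\Sigma$ be its estimate formed from $\hat v$ and $\hat\rho$, so that $\hat\Sigma-\Sigma=O_P(n^{-\beta})$. The summand of $\hat a_m$ or $\hat b_m$ is $e^{-\nabla\cdot\hat\Sigma\nabla/2}P$, evaluated at a pair of observations. Here $P$ is a homogeneous polynomial of degree $m+1$ whose coefficients are continuous in $\hat\Sigma$. We have
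\[
e^{-\nabla\cdot\hat\Sigma\nabla/2}P=\sum_{i\ge0}\frac1{i!}\,e^{-\nabla\cdot\Sigma\nabla/2}\Big(-\tfrac12\nabla\cdot(\hat\Sigma-\Sigma)\nabla\Big)^iP .
\]
The $i$-th term is a combination of fixed polynomials in the chaos of order $m+1-2i$, with coefficients $O_P(n^{-i\beta})$. For $i\ge1$ its average is $o_P(n^{-1/2})$, because $2i\beta+\min((m+1-2i)\beta,1)>1$. Up to $o_P(1)$, we may thus use $\zeta_k$ and $\rho_1$ in $\hat a_m$ and $\hat b_m$.

By Proposition \ref{p.BM}, the pairs $(\hat a_m,\hat b_m)$ converge jointly to centered normal pairs $(a_m,b_m)$. These are independent for different $m$, since the chaoses are orthogonal. The variables $U_k=\zeta_{k-1}-\rho_1\zeta_k$ and $V_k=\zeta_{k+1}-\rho_1\zeta_k$ are independent of $\zeta_k$, so the diagram formula gives
\[
\EE(a_mb_m)=\sum_{k\in\ZZ}\Big(\EE(U_0V_k)\,\rho_k^m+m\,\EE(U_0\zeta_k)\,\EE(\zeta_0V_k)\,\rho_k^{m-1}\Big).
\]
The term $k=0$ equals $\rho_2-\rho_1^2$. The rest is exponentially small in $m$, as $\sup_{k\ne0}|\rho_k|<1$. In the same way the variances of $a_m$ and $b_m$ are bounded. So $d^{-1}\sum_ma_mb_m$ is within $Cd^{-1/2}$ of $\rho_2-\rho_1^2$ in $L^2$, which proves the proposition.
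\end{proof}

Now we use the pair counts. Write $\vartheta=(\theta,H,\sigma)$, and write $r_\vartheta$ for the covariance. For $j=0,1$ let $\hat\eta_{j,n}=\frac1n\sum_{k=1}^n\bar X_{kh}\bar X_{(k+j)h}$, which is a function of $\Nt$. For $j\ge2$ take $\hat\eta_{j,n}$ from Theorem \ref{t.cov}; for $j=2$ this is \eqref{e.lag2}. Given a compact set $\Theta\subset(0,\infty)\times(0,1)\times(0,\infty)$, let $\hat\vartheta_n^{(J)}$ be a measurable minimizer over $\vartheta'\in\Theta$ of
\[
\max_{0\le j\le J}|\hat\eta_{j,n}-r_{\vartheta'}(jh)|.
\]
Put $e_n^2=\frac1n\sum_{k=1}^nk^{4H-4}$, which tends to zero for all $H<1$.

\begin{theorem}\label{t.ou}
Let $\vartheta\in\Theta$, and let $n^\gamma\le K\le n^{1-\gamma}$ for some $\gamma>0$.
\begin{itemize}
\item[(i)] There is an integer $J=J(\Theta,h)\ge2$ such that
\[
\EE|\hat\vartheta_n^{(J)}-\vartheta|^2\le C\Big(\frac{n^{J-2}}{K^{J-1}}+e_n^2\Big).
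\]
If $K=\lfloor n^\alpha\rfloor$ with $\frac{J-2}{J-1}<\alpha<1$, then $\hat\vartheta_n^{(J)}\to\vartheta$ almost surely.
\item[(ii)] Suppose that $F(\vartheta')=(r_{\vartheta'}(0),r_{\vartheta'}(h),r_{\vartheta'}(2h))$ is injective on $\Theta$. Then $\hat\vartheta_n^{(2)}\to\vartheta$ almost surely. Suppose moreover that $\vartheta$ is an interior point, that the Jacobian matrix $DF(\vartheta)$ is invertible, and that $Ke_n^2\to0$. Then
\[
\sqrt K\,\big(\hat\vartheta_n^{(2)}-\vartheta\big)\ \stackrel d\longrightarrow\ DF(\vartheta)^{-1}(0,0,G)^T,\qquad G\sim N(0,\tau^2),
\]
where $\tau^2>0$ is given by \eqref{e.tau} with $w=1$, $\phi(u,y,v)=uv$, and $p_3$ the density of $(Y_0,Y_h,Y_{2h})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta_{j,n}$ be as in \eqref{e.eta}, now for all $j\ge0$. By \eqref{e.Y} and the ergodic theorem, $\eta_{j,n}\to r_\vartheta(jh)$ almost surely. By \eqref{e.decay} and the formula for Gaussian fourth moments, the mean square error is at most $Ce_n^2$. Rounding changes these averages by $O(1/K)$, both in $L^2$ and almost surely.

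Take $J$ from Lemma \ref{l.nondeg}. By the definition of the minimizer,
\[
|\hat\vartheta_n^{(J)}-\vartheta|\le C\max_{j\le J}|\hat\eta_{j,n}-r_\vartheta(jh)|.
\]
For $2\le j\le J$ we have $I_j\ge K^{J-1}/n^{J-2}$. So (i) follows from Theorem \ref{t.cov} and Remark \ref{r.upper}(2).

In (ii), Remark \ref{r.upper}(2) applies to the lag $2$ for every $\gamma$, and $F^{-1}$ is continuous on $F(\Theta)$. This gives the consistency. By Theorem \ref{t.clt}, the vector $\sqrt K(\hat\eta_{j,n}-r_\vartheta(jh))_{0\le j\le2}$ converges in law to $(0,0,G)$. The inverse function theorem and the delta method complete the proof.
\end{proof}

\appendix

\section{Detailed computations}\label{A}

\begin{proof}[Proof of Lemma \ref{l.graph}]
(i) Choose a root in each tree of the forest, counting isolated vertices as trees. Bound the factors $\kappa$ outside the forest by a constant. Bound $|\Phi|$ times the density by $C\prod_{\rm roots}(1+x_i^2)^{-1}$. Now integrate from the leaves towards the roots. Each edge gives a factor $\int|\kappa(\lfloor Kx\rfloor-z)|\,dx=K^{-1}\sum_u|\kappa(u)|$.

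(ii) Let $x$ be the variable at the vertex of degree one, and let $z'$ be the integer part at its neighbor. Fix the other variables $x'$. The integral in $x$ is a bounded multiple of
\[
\frac1K\int_0^1\sum_{z\in\ZZ}\kappa(z-z')F_u(z/K)\,du,\qquad F_u(y)=\Phi\Big(y+\frac1{2K},\bar x'\Big)\,p\Big(y+\frac uK,x'\Big).
\]
The function $\hat\kappa(y)/(e^{iy}-1)^a$ is smooth, so $\kappa$ is the $a$-th difference of a bounded sequence. We sum by parts $a$ times. The $a$-th difference of $F_u$ with step $1/K$ is at most $CK^{-a}(1+|y|+|x'|)^{-d-1}$. Summing over $z$ and integrating over $x'$ gives the claim.
\end{proof}

The next three lemmas concern an array $z$ with $m$ rows and $L=q+\ell$ columns. As in Section \ref{s.low}, $\mathcal C(z)$ consists of the first $q-1$ columns and, for $0\le a\le\ell$, of the multiset of the row words in the columns $a+1,\dots,a+q$.

Given $z$, let $\pi_0,\dots,\pi_\ell$ be independent, with $\pi_a$ uniform among the permutations of the rows that preserve the word in the columns $a+1,\dots,a+q-1$. Define a new array $z^*$ by keeping the first $q-1$ columns and putting
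\[
z^*_{i,a+q}=z_{\pi_a\cdots\pi_0(i),\,a+q},\qquad 0\le a\le\ell .
\]

\begin{lemma}\label{l.glue}
Let the entries of $z$ be independent and identically distributed on a finite set. Then the law of $z^*$ given $z$ is the conditional law of $z$ given $\mathcal C(z)$.
\end{lemma}

\begin{proof}
Arrays with the same $\mathcal C$ have the same entries up to order, so they are equally likely. We must show that $z^*$ is uniform among them. By induction, the row $i$ of $z^*$ agrees with the row $\pi_a\cdots\pi_0(i)$ of $z$ in the columns $a+1,\dots,a+q$. Thus $\mathcal C(z^*)=\mathcal C(z)$. Given $\pi_0,\dots,\pi_{a-1}$, the column $a+q$ of $z^*$ is uniform among the columns that produce the prescribed $a$-th multiset. The number of such columns depends only on that multiset. Hence $z^*$ is uniform.
\end{proof}

\begin{lemma}\label{l.core}
Let $\ell\ge1$, $j=L-1$, $K\ge2$ and $m\ge\max(K^{q-1},2L)$. Under $\PP_t$, let the rows of $z$ be independent, with probabilities
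\[
K^{-L}\big(1+t\,f_1(z_1)\cdots f_L(z_L)\big)\quad\text{on }\{0,\dots,K-1\}^L .
\]
Assume that $|f_b|\le1$ for all $b$, and that $f_1$ and $f_L$ sum to zero. For $0\le t\le t_0=e^{-\ell}/2$, the laws of $\mathcal C$ under $\PP_t$ and $\PP_0$ are at distance at most $Ct\sqrt{1+I_j(m)}$, where $C$ depends only on $q$ and $\ell$.
\end{lemma}

\begin{proof}
All expectations are taken under $\PP_0$. Let $\mathcal M$ denote the columns $2,\dots,L-1$. The laws of $\pi_1,\dots,\pi_\ell$ depend only on $\mathcal M$. Put
\[
\pi=\pi_\ell\cdots\pi_1,\qquad \Pi_a(i,i')=\PP(\pi_a(i)=i'\mid\mathcal M),\qquad A=\Pi_1\cdots\Pi_\ell .
\]
Each $\Pi_a$ is an orthogonal projection, so the singular values $s_i$ of $A$ are at most one.

\emph{Step 1: reduction to $A$.} By Lemma \ref{l.glue}, the likelihood ratio $\L$ of $\mathcal C$ is the average of the likelihood ratio of $z^*$. The permutation $\pi_0$ only relabels the rows of $z^*$ and can be dropped. Expanding the product over the rows, we get
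\[
\L=\sum_{|U|=|U'|}t^{|U|}\,c(U,U')\prod_{i\in U}f_1(z_{i,1})\prod_{i\in U'}f_L(z_{i,L}).
\]
Here $c(U,U')$ is a function of $\mathcal M$ with $|c(U,U')|\le\PP(\pi U=U'\mid\mathcal M)$. Given $\mathcal M$, the terms are orthogonal and $\EE(\L\mid\mathcal M)=1$.

We have $N(N-1)\cdots(N-k+1)\ge(N/e)^k$ for $k\le N$. So the probability that $\pi_a$ maps distinct $i_1,\dots,i_k$ to $i_1',\dots,i_k'$ is at most $e^k\prod_u\Pi_a(i_u,i_u')$. Composing these bounds gives
\[
\PP(\pi U=U'\mid\mathcal M)\le e^{k\ell}\per A_{U,U'},\qquad k=|U|.
\]
These permanents are among the matrix entries, in an orthonormal basis, of the $k$-th symmetric power of $A$. The sum of their squares is therefore at most the complete symmetric polynomial of degree $k$ in the $s_i^2$. Summing over $k$, we find
\[
\EE(\L^2\mid\mathcal M)\le\prod_i(1-e^{2\ell}t^2s_i^2)^{-1}\le\exp\big(2e^{2\ell}t^2\|A\|_\HS^2\big).
\]
Since also $\EE(|\L-1|\mid\mathcal M)\le2$, it follows that $\EE|\L-1|\le Ct\,(\EE\|A\|_\HS^2)^{1/2}$.

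\emph{Step 2: an identity.} Let $\psi$ have mean zero and variance one on $\{0,\dots,K-1\}$, and put $S=\sum_i\psi(z_{i,1})\psi(z_{i,L})$. By Lemma \ref{l.glue},
\[
\EE(S\mid\mathcal C)=\sum_{i,i'}A(i,i')\,\psi(z_{i,1})\,\psi(z_{i',L}).
\]
The relation $\EE[\EE(S\mid\mathcal C)^2]=\EE[S\,\EE(S\mid\mathcal C)]$ now reads $\EE\|A\|_\HS^2=\EE\tr A$.

\emph{Step 3: the trace.} We have
\[
\tr A=\sum_{i_0,\dots,i_\ell=i_0}\ \prod_{a=1}^\ell\frac{\mathbf 1\{\text{rows }i_{a-1},i_a\text{ agree in the columns }a+1,\dots,a+q-1\}}{N_a},
\]
where $N_a$ is the number of rows that agree with the row $i_a$ in those columns. Given the rows $i_0,\dots,i_\ell$, each $N_a$ is at least $1+\beta_a$, with $\beta_a$ binomial of parameters $m-\ell$ and $K^{1-q}$. We have
\[
\EE(1+\beta_a)^{-\ell}\le\ell!\,\EE\frac1{(\beta_a+1)\cdots(\beta_a+\ell)}\le C(K^{q-1}/m)^\ell .
\]
By H\"older's inequality we may thus replace $\prod_aN_a^{-1}$ by $C(K^{q-1}/m)^\ell$.

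Call a pair $a<a'$ a \emph{return}, with gap $g=a'-a$, if $a$ and $a'$ are successive visits of $(i_0,\dots,i_\ell)$ to the same row. With $\varrho$ returns the sequence visits $\ell+1-\varrho$ distinct rows. For a column $b$, let $v_b$ be the number of distinct rows among the $i_a$ with $a<b\le a+q$. The indicators say exactly that these $v_b$ rows agree in the column $b$, for each $b$. Counting row by row,
\[
\sum_{b=1}^L(v_b-1)=q(\ell+1)-\sum_{\rm returns}(q-g)_+-L=\ell(q-1)-\sum_{\rm returns}(q-g)_+ .
\]
So the sequences with a given set of coincidences contribute to $\EE\tr A$ at most
\[
C\,m^{\ell+1-\varrho}\Big(\frac{K^{q-1}}m\Big)^\ell K^{-\sum_b(v_b-1)}=C\,m\prod_{\rm returns}\frac{K^{(q-g)_+}}m .
\]
Every factor of the last product is at most one. We keep only the returns to the row $i_0=i_\ell$, whose gaps $g_1,\dots,g_u$ add up to $\ell$. If one of these gaps is at least $q$, the bound is at most $C$. Otherwise it is $Cm^{1-u}K^{uq-\ell}$. This expression is geometric in $u\in[1,\ell]$, and its values at $u=1$ and $u=\ell$ are $C$ times the two terms of $I_j(m)$. Hence $\EE\tr A\le C(1+I_j(m))$.
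\end{proof}

\begin{lemma}\label{l.buffer}
Let $\delta\in(0,1)$ and $B=1+\lceil32/\delta\rceil$. Let $W$ be an $m\times B$ array of independent and identically distributed entries, which take at most $Q\le m^{1-\delta}$ values. Let $\mathcal T$ consist of the multisets $\{(W_i^a,W_i^{a+1})\}_i$ for $a<B$, and let $\varpi$ be an independent uniform permutation. Then, uniformly in the law of the entries,
\[
\TV\big((W^1,\mathcal T,W^B),\,(W^1,\mathcal T,W^B\circ\varpi)\big)\to0\qquad\text{as }m\to\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Fourier analysis.} Apply Lemma \ref{l.glue} with $q=2$. The first triple has the law of $(W^1,\mathcal T,W^B\circ\pi)$, where $\pi$ is a product of independent uniform elements of the stabilizers of the columns $W^1,\dots,W^{B-1}$. It suffices to show that the distance $\Delta(W)$ between the law of $\pi$ given $W$ and the uniform law tends to zero in $L^2$.

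For a partition $\lambda$ of $m$, consider the corresponding irreducible unitary representation of the symmetric group, of dimension $d_\lambda$. Let $P_a^\lambda$ be the orthogonal projection on the vectors fixed by the stabilizer of $W^a$. The Cauchy--Schwarz inequality and Plancherel's formula give, as in \cite{DS},
\[
4\Delta(W)^2\le\sum_{\lambda\ne(m)}d_\lambda\,\|P^\lambda_{B-1}\cdots P^\lambda_1\|_\HS^2 .
\]
The rows are exchangeable, so by Schur's lemma $\EE P_a^\lambda$ is a multiple $\beta_\lambda$ of the identity. The columns are independent, and integrating them one after another we obtain
\begin{equation}\label{e.fourier}
4\,\EE\Delta(W)^2\le\sum_{\lambda\ne(m)}d_\lambda^2\,\beta_\lambda^{B-1}.
\end{equation}

\emph{Step 2: a bound for $\beta_\lambda$.} We use three standard facts \cite[Chapter 7]{St}.
\begin{itemize}
\item The rank of $P_a^\lambda$ is the number of semistandard tableaux of shape $\lambda$ whose entries have the same multiplicities as those of $W^a$.
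\item We have $d_\lambda=m!/\prod_xh_x$, where $h_x$ is the hook length of the cell $x$.
\item A shape has $\prod_x(Q+c_x)/h_x$ semistandard tableaux with entries at most $Q$, where $c_x$ is the column index of $x$ minus its row index.
\end{itemize}
By the first fact, $\beta_\lambda=0$ unless $\lambda$ has at most $Q$ rows. We assume that it does, and then $\lambda_1\ge m^\delta$.

A tableau with given multiplicities is determined by its rows below the first. Applying the third fact to those rows and dividing by $d_\lambda$, we get
\[
\beta_\lambda\le\frac1{m!}\prod_{x\in\text{row }1}h_x\ \prod_{i\ge2}\frac{(Q+\lambda_i)!}{Q!}.
\]
Put $k=m-\lambda_1$, and let $\lambda'_u$ be the column lengths. Chebyshev's sum inequality gives
\[
\prod_{x\in\text{row }1}h_x\le\lambda_1!\,\exp\Big(\sum_{u=1}^{\lambda_1}\frac{\lambda_u'-1}{\lambda_1-u+1}\Big)\le\lambda_1!\,\exp\Big(k\,\frac{1+\log\lambda_1}{\lambda_1}\Big).
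\]
Since $\lambda_1!/m!\le(e/m)^k$, we obtain, uniformly in $\lambda$,
\[
\beta_\lambda\le e^{o(1)k}\prod_{i\ge2}\Psi(\lambda_i),\qquad \Psi(l)=\Big(\frac em\Big)^l\frac{(Q+l)!}{Q!}.
\]
Here $l=\lambda_i\le m/2$. Let $m$ be large. If $l\le m^{1-\delta/2}$, then $\Psi(l)\le(2em^{-\delta/2})^l\le(l/m)^{\delta l/3}$. If $l>m^{1-\delta/2}$, then $Q/l\to0$, and Stirling's formula gives $\Psi(l)=(l/m)^le^{o(1)l}\le(l/m)^{l/2}$. Put
\[
E_\lambda=\sum_{i\ge2}\lambda_i\log\frac m{\lambda_i}\ \ge\ k\log\max(2,m/k).
\]
We have shown that $\beta_\lambda\le e^{-\delta E_\lambda/4}$ for large $m$.

\emph{Step 3: summation.} On the other hand,
\[
d_\lambda\le\frac{m!}{\prod_i\lambda_i!}\le m^k\prod_{i\ge2}\Big(\frac e{\lambda_i}\Big)^{\lambda_i}=e^{E_\lambda+k}\le e^{3E_\lambda}.
\]
By the choice of $B$, the term of \eqref{e.fourier} indexed by $\lambda$ is at most $e^{-2E_\lambda}$. At most $2^k$ partitions have $\lambda_1=m-k$. So the sum is at most $\sum_{k\ge1}2^k\max(2,m/k)^{-2k}$, which tends to zero by dominated convergence.
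\end{proof}

\section{Nondegeneracy of the covariance map}\label{B}

\begin{lemma}\label{l.nondeg}
For every $h>0$ and every compact $\Theta\subset(0,\infty)\times(0,1)\times(0,\infty)$, there are $J\ge2$ and $c>0$ such that
\[
\max_{0\le j\le J}|r_\vartheta(jh)-r_{\vartheta'}(jh)|\ge c\,|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in\Theta .
\]
\end{lemma}

\begin{proof}
A direct computation from \eqref{e.Y} gives $r_\vartheta(t)=v\,\rho_H(\theta t)$ for $t\ge0$, where $v=\frac12\sigma^2\theta^{-2H}\Gamma(2H+1)$ and
\[
\rho_H(u)=\frac1{\Gamma(2H+1)}\Big(\frac12\int_\RR e^{-|x|}|u+x|^{2H}dx-u^{2H}\Big).
\]
We use $(\theta,H,v)$ as coordinates. Put $g(H)=1/\Gamma(2H-1)$, which vanishes in $(0,1)$ only at $H=\frac12$, with $g'(\frac12)=2$. In the formula for $\rho_H$ and in its first derivatives, apply Taylor's formula on $|x|\le u/2$; the rest of the integral is exponentially small. As $u\to\infty$ we find
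\begin{align*}
u^{2-2H}\rho_H(u)&=g(H)+o(1),\\
u^{3-2H}\rho_H'(u)&=(2H-2)g(H)+o(1),\\
u^{2-2H}\partial_H\rho_H(u)&=2g(H)\log u+g'(H)+o(1).
\end{align*}
Also $\rho_{1/2}(u)=e^{-u}$. It follows that the sequence $(r_\vartheta(jh))_{j\ge0}$ determines $v$, then $H$, then $\theta$.

Next let $(\dot\theta,\dot H,\dot v)$ be a direction in which every $r_\vartheta(jh)$ has derivative zero. The case $j=0$ gives $\dot v=0$. Letting $j\to\infty$ gives $\dot H=0$, through the term $2g\log u$ if $H\ne\frac12$ and through $g'$ if $H=\frac12$. Then $\dot\theta=0$, since $\rho_H'(u)\ne0$ for large $u$.

Suppose that the lemma is false. Then for every $J\ge2$ there are $\vartheta_J\ne\vartheta_J'$ in $\Theta$ for which the left side is less than $|\vartheta_J-\vartheta_J'|/J$. Along a subsequence both converge, and by the injectivity just proved they have the same limit. Any limit of the unit vectors $(\vartheta_J-\vartheta_J')/|\vartheta_J-\vartheta_J'|$ is then a nonzero direction in which all the derivatives vanish. This is a contradiction.
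\end{proof}

\end{document}
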